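\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{property}[theorem]{Property}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\train}{{\textsf{train}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bfe}{\mathbf{e}}

\begin{document}
\title{Finding the Adversarial Prior from Worst-Class Feedback at the Optimal Geometric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax training alternates between fitting a classifier to a target prior and moving that prior toward the adversarial one. Choi and Seo proposed linear ascent, which moves the prior using only the identity of the worst class. Their convergence theorem states that, with $K$ classes, step size $\alpha$, and a differentiable risk, the suboptimality eventually stays below $2\sqrt2K^{3/2}\alpha$. We give a three-class counterexample to this statement and a valid replacement. Our main result is that the same feedback permits exponentially faster convergence. For logit-adjusted models, each reported class can be made to settle a $1/K$ fraction of the remaining candidate priors. With Bayes-optimal scores and $\epsilon\le1/K$, this yields an $\epsilon$-optimal prior in $O(K^2\log(1/\epsilon))$ rounds, and one of the visited models is $\epsilon$-minimax. If the logits are slightly randomized, the guarantee holds for all class-conditional distributions, with no differentiability or curvature assumption. We also prove that $\Omega(K^2\log(1/\epsilon))$ rounds are necessary, even for randomized methods, when $\epsilon$ is polynomially small in $1/K$ and any worst class may be reported. The bounds count rounds of feedback; the computation between rounds is exponential in $K$.
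\end{abstract}

\begin{IEEEkeywords}
Minimax training, adversarial prior, logit adjustment, query complexity
\end{IEEEkeywords}

\section{Introduction}

A classifier trained on imbalanced data can be accurate on average and still fail on a rare class. Minimax training guards against this by fitting the model to the adversarial prior, under which the best achievable risk is largest. This prior is unknown. It is usually approached by alternating a minimization step, which fits a model to the current target prior, with a maximization step, which changes the target.

Most maximization steps use the numerical errors of all classes. Choi and Seo~\cite{choi} argued that with few minority samples it is safer to ask only which class is the worst. Their linear ascent moves the prior toward that class by a fixed step $\alpha$, and their targeted logit adjustment (TLA) loss carries out the minimization. According to their convergence theorem~\cite[Theorem~6]{choi}, if the optimal risk is differentiable in the prior, then all sufficiently late iterates are within $2\sqrt2K^{3/2}\alpha$ of the optimal value.

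That theorem does not bound the number of rounds, and we will see that differentiability is too weak for its conclusion. Under stronger assumptions one can use the theory of the Frank--Wolfe method, of which linear ascent is an instance. The resulting round counts are polynomial in the inverse accuracy~\cite{jaggi,wirth1}. The geometric rates in~\cite{wirth2} need an error bound and more information than one class index per round.

We determine how fast the adversarial prior can be found from that index alone. Our contributions are as follows.

\begin{itemize}
\item We show that linear ascent can remain more than $1/6$ below the optimum on a differentiable three-class problem, however small the step is. We then give a valid bound for it, which also controls the model at every iterate.

\item We propose a median search that uses the same feedback and reaches accuracy $\epsilon$ in $O(K^2\log(1/\epsilon))$ rounds. It exploits a monotonicity property of the models produced by the TLA loss. With slightly randomized logits, it needs no regularity of the class-conditional distributions. To our knowledge, no earlier method has such a guarantee under this feedback.

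\item We prove a matching lower bound for all methods. In the high-accuracy regime, the dependence on both $K$ and $\epsilon$ is therefore optimal.
\end{itemize}

Section~\ref{sec:problem} sets up the problem and reviews earlier work. Section~\ref{sec:method} presents the method and the results, and Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the appendices.

\section{Problem Definition and Related Work}\label{sec:problem}

There are $K\ge2$ classes, and class $y\in[K]$ has density $p_y$ with respect to a common measure on $\mathcal X$. A model $\theta$ misclassifies class $y$ with probability $P^{(e)}_{y,\theta}$. For a prior $\pi$, let
\begin{align}
R(\pi):=\min_\theta\sum_{y=1}^K\pi_yP^{(e)}_{y,\theta},\qquad R^\dagger:=\max_\pi R(\pi).
\end{align}
A maximizer $\pi^*$ is an adversarial prior. Averaging the errors of a model under $\pi^*$ shows that
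\begin{align}
R(\pi)\le R^\dagger\le\max_yP^{(e)}_{y,\theta}\quad\text{for all $\pi$ and $\theta$.}\label{eq:weak}
\end{align}
We call $\pi$ \emph{$\epsilon$-optimal} if $R(\pi)\ge R^\dagger-\epsilon$. We call $\theta$ \emph{$\epsilon$-minimax} if its worst-class error is at most $R^\dagger+\epsilon$. Logarithms are natural, and $\bfe_y$ is the $y$-th unit vector.

\subsection{Related Work for Inner Minimization}

The TLA loss~\cite{choi} builds on logit adjustment~\cite{menon}. It is the cross-entropy loss evaluated at $f(x)+\ell(\pi)$, where $f$ is the network output, $\ell_y(\pi)=\tau(\log\pi^\train_y-\log\pi_y)$, and $\tau>0$. Suppose that the output biases are unconstrained and that $f^\train$ minimizes the cross-entropy loss. Then $f^\train-\ell(\pi)$ minimizes the TLA loss, and its prediction is
\begin{align}
h_\pi(x)=\arg\max_y\ \pi_yg_y(x),\label{eq:model}
\end{align}
with $g_y=\exp(f_y^\train/\tau)/\pi_y^\train$. The post-hoc classifiers of~\cite{wei} have the same form.

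Our main theorem concerns the models~\eqref{eq:model} for arbitrary measurable scores $g_y\ge0$, with ties resolved toward the smallest index. We assume that they belong to the family over which $R$ is defined. The definition extends to any positive vector $w$ and does not depend on its scale. Write $P_y(w)$ for the class-$y$ error of $h_w$, and $W(w):=\max_yP_y(w)$. Two quantities enter the analysis:
\begin{align}
\xi&:=\sup_{\pi>0}\Big[\sum_y\pi_yP_y(\pi)-R(\pi)\Big],\\
\omega(\eta)&:=\sup_{w>0,\,y}\big[P_y(w)-P_y(w^{y,\eta})\big],
\end{align}
where $w^{y,\eta}$ is $w$ with its $y$-th entry multiplied by $e^\eta$. The first measures the inexactness of the minimization step. The second is the most that a class can gain from a small increase of its own weight.

By the \emph{Bayes case} we mean that $R$ is the minimum over all classifiers, including randomized ones, and that $g_y(x)=c(x)p_y(x)$ with $c(x)>0$. Then $\xi=0$. This is the setting in which~\cite[Theorem~2]{choi} shows that the TLA loss solves the inner problem.

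\subsection{Related Work for Outer Maximization}

In one \emph{round}, the maximization step chooses a positive prior $\pi^t$ and is told a class $y_t$ such that
\begin{align}
P_{y_t}(\pi^t)\ge W(\pi^t)-\nu.\label{eq:feedback}
\end{align}
It receives no other information, and any class satisfying~\eqref{eq:feedback} may be reported. The convergence analysis of~\cite{choi} has $\nu=0$. If the class errors are estimated within $\nu/2$, the empirically worst class satisfies~\eqref{eq:feedback}.

Linear ascent is the update
\begin{align}
\pi^{t+1}=(1-\alpha)\pi^t+\alpha v^t,\label{eq:linear}
\end{align}
where $v^t=\bfe_{y_t}$ or, more generally, $v^t$ is uniform on the $M$ worst classes. Since the error vector of an optimal model is a supergradient of $R$, this is a Frank--Wolfe step~\cite{frank}. If $\nabla R$ is Lipschitz, decreasing steps give error $O(1/t)$~\cite{jaggi}. Growth conditions improve this to rates such as $O(1/t^2)$~\cite{wirth1}; see~\cite{pokutta} for a recent account. The geometric rates in~\cite{wirth2} assume an error bound and use line search or gradient values.

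When all $K$ errors are revealed, exponential gradient ascent (EGA) needs $O(\epsilon^{-2}\log K)$ rounds~\cite{freund}. The center-of-gravity method needs $O(K\log(1/\epsilon))$ rounds~\cite[Section~2.1]{bubeck}, but it cuts along a supergradient, which~\eqref{eq:feedback} does not provide. Table~\ref{tab:rates} collects these bounds.

\begin{table}[t]
\centering
\caption{Rounds sufficient for an $\epsilon$-optimal prior in the Bayes case. The first two rows hide problem-dependent constants. The last row uses randomized logits and assumes $\epsilon\le1/K$.}
\label{tab:rates}
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{|l|l|l|l|}
\hline
Method & Feedback & Regularity of $R$ & Rounds\\ \hline
Frank--Wolfe~\cite{jaggi} & worst class & smooth & $O(1/\epsilon)$\\ \hline
Frank--Wolfe~\cite{wirth1} & worst class & smooth, growth & $O(1/\sqrt\epsilon)$\\ \hline
EGA~\cite{freund} & $K$ errors & none & $O(\epsilon^{-2}\log K)$\\ \hline
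Cutting plane~\cite{bubeck} & $K$ errors & none & $O(K\log\frac1\epsilon)$\\ \hline
This paper & worst class & none & $O(K^2\log\frac1\epsilon)$\\ \hline
\end{tabular}
\end{table}

The closest precedent for our search is due to Chen, Li, and Yannakakis~\cite{chen}. They find fixed points of $\ell_\infty$-contractions with few queries by repeatedly evaluating the map at a balanced point of a nonconvex candidate set. We adopt this strategy for feedback that consists of a single index. Our balanced point is the tropical median of Com\u{a}neci and Joswig~\cite{comaneci}. The monotonicity that we use is a form of gross substitutability, and our final phase resembles an ascending auction~\cite{kelso}.

\section{Proposed Method}\label{sec:method}

We first establish what linear ascent does and does not guarantee. We then present the median search and show that its number of rounds cannot be improved.

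\subsection{Guarantees for Linear Ascent}

The following proposition is proved in Appendix~\ref{app:counter}. It turns the ridge on which the nonsmooth Frank--Wolfe method is known to stall~\cite{nesterov} into a differentiable classification problem.

\begin{proposition}\label{pro:counter}
For every $0<\alpha\le1/2$, there are a problem in the Bayes case with $K=3$ and differentiable $R$, and a positive initial prior, such that linear ascent with $M=1$ and exact errors satisfies
\begin{align}
\lim_{t\to\infty}\big[R^\dagger-R(\pi^t)\big]>\frac16 .
\end{align}
The worst class is unique in every round.
\end{proposition}

For $K=3$, the bound of~\cite[Theorem~6]{choi} equals $6\sqrt6\,\alpha$, which is below $1/6$ when $\alpha\le0.01$. Hence that theorem does not hold as stated. The gap in its proof is~\cite[Property~9]{choi}: for a concave function of several variables, an ascent direction can lead away from the maximizer.

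A valid bound must account for how much one step changes the errors. The next one applies to any model family.

\begin{proposition}\label{pro:linear}
Run~\eqref{eq:linear} from any $\pi^0$, with $0<\alpha<1$ and with $v^t$ uniform on the $M$ worst classes of an exact minimizer at $\pi^t$. Let $r^t$ be the error vector of that minimizer. Suppose that $\max_y\pi^*_y\le1/M$, and let $d\ge0$ satisfy $\ip{v^t}{r^t-r^{t+1}}\le d$ for all $t$. Then, for every $t\ge0$,
\begin{align}
R^\dagger-R(\pi^t)&\le(1-\alpha)^t+d,\label{eq:lin1}\\
\ip{v^t}{r^t}-R^\dagger&\le(1-\alpha)^{t+1}+d\,\big(2+\log(1/\alpha)\big).\label{eq:lin2}
\end{align}
\end{proposition}

For $M=1$, inequality~\eqref{eq:lin2} bounds the worst-class error of every iterate. Neither bound contains the factor $\binom KM\sqrt K$ of~\cite[Corollary~7]{choi}. The proof, in Appendix~\ref{app:linear}, adapts known arguments: the usual Frank--Wolfe recursion, and the suffix averaging of Shamir and Zhang~\cite{shamir}, as suggested by the duality in~\cite{bach}.

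We use Proposition~\ref{pro:linear} as a baseline. Even when $d$ is proportional to $\alpha$, it requires on the order of $\epsilon^{-1}\log(1/\epsilon)$ rounds to certify an $\epsilon$-optimal prior.

\subsection{Median Search for Finding Adversarial Prior}

Linear ascent uses each report once. For the models~\eqref{eq:model}, however, a report remains informative on a large region. Define the \emph{sector}
\begin{align}
C_y(w):=\Big\{q>0:\ \frac{q_y}{w_y}\le\frac{q_j}{w_j}\ \text{ for all } j\in[K]\Big\}.
\end{align}

\begin{property}\label{prop:mono}
If $q\in C_y(w)$, then $P_y(q)\ge P_y(w)$.
\end{property}
\begin{IEEEproof}
Rescale $q$ so that $q_y=w_y$. Then $q_j\ge w_j$ for all $j$, so $h_q(x)=y$ implies $h_w(x)=y$.
\end{IEEEproof}

Thus, once $y$ is reported at $w$, we know that class $y$ has error at least $W(w)-\nu$ throughout $C_y(w)$. The query can be placed so that this region is large whichever class is reported.

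\begin{property}[cf.~\cite{comaneci}]\label{prop:median}
For every finite nonempty set $V$ of positive vectors, there is a positive prior $\pi$ with $|V\cap C_y(\pi)|\ge|V|/K$ for all $y$. We call it a \emph{median} of $V$.
\end{property}
\begin{IEEEproof}
For $b\in\mathbb R^K$, let
\begin{align}
G(b)=\sum_{q\in V}\max_j(b_j-\log q_j)-\frac{|V|}{K}\sum_jb_j .
\end{align}
This continuous function is unchanged when a constant is added to all coordinates. It tends to infinity with $\|b\|$ on the hyperplane $\sum_jb_j=0$, so it has a global minimizer $b$. Let $\pi_j\propto e^{b_j}$. The index $y$ maximizes $b_j-\log q_j$ exactly when $q\in C_y(\pi)$. The one-sided derivative of $G$ at $b$ along $\bfe_y$ is therefore $|V\cap C_y(\pi)|-|V|/K$, and it is nonnegative.
\end{IEEEproof}

\medskip
\noindent\textbf{Overall Procedures:} Fix a resolution $\eta>0$ and an integer $n\ge2$. Let $q(k):=(e^{\eta k_1},\dots,e^{\eta k_K})$, and define the grid
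\begin{align}
Q:=\big\{q(k):k\in\{0,\dots,n-1\}^K\big\}.
\end{align}
Algorithm~\ref{alg:median} has two phases. The search phase queries medians until every grid point is labeled by a class that has a large error there. The ascent phase then follows these labels and uses no further rounds. After normalization, each of its steps is the update~\eqref{eq:linear} toward the label $y$, with step size
\begin{align}
\alpha=\frac{(e^\eta-1)\pi_y}{1+(e^\eta-1)\pi_y}.
\end{align}

\begin{algorithm}[t]
\caption{Median search}
\label{alg:median}
\begin{algorithmic}
\STATE {\bfseries Input:} $\eta$ and $n$
\STATE Initialization: $V\leftarrow Q$, $t\leftarrow0$, $k\leftarrow(0,\dots,0)$
\STATE \texttt{*search phase*}
\WHILE{$V\ne\emptyset$}
\STATE $t\leftarrow t+1$ and $\pi^t\leftarrow$ a median of $V$
\STATE Run one round at $\pi^t$ and receive $y_t$
\STATE Give the label $y_t$ to every point of $V\cap C_{y_t}(\pi^t)$
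\STATE $V\leftarrow V\setminus C_{y_t}(\pi^t)$
\ENDWHILE
\STATE \texttt{*ascent phase*}
\WHILE{$\max_jk_j<n$}
\STATE $k\leftarrow k+\bfe_y$, where $y$ is the label of $q(k)$
\ENDWHILE
\STATE {\bfseries Output:} $\bar\pi=q(k)/\|q(k)\|_1$
\end{algorithmic}
\end{algorithm}

\medskip
\noindent\textbf{Convergence Analysis:} Our main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For any class-conditional distributions, any scores, and any reports satisfying~\eqref{eq:feedback}, Algorithm~\ref{alg:median} uses $T\le\lceil K^2\log n\rceil$ rounds. The smallest worst-class error among the visited models, $\lambda:=\min_{t\le T}W(\pi^t)$, satisfies
\begin{align}
\lambda\le\min_{q\in Q}W(q)+\nu.\label{eq:grid}
\end{align}
Moreover, $R(\bar\pi)\le R^\dagger\le\lambda$ and
\begin{align}
\lambda-R(\bar\pi)\le\omega(\eta)+Ke^{-n\eta}+\nu+\xi.\label{eq:main}
\end{align}
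\end{theorem}

The resolution enters the number of rounds only through $\log n$. Inequality~\eqref{eq:grid} does not involve $\xi$, so even a poorly calibrated network is adjusted within $\nu$ of the best of the $n^K$ grid points. The prior $\bar\pi$ is computed from the reported indices alone. Selecting the model that attains $\lambda$ additionally requires comparing the worst-class errors of the $T$ visited models.

To control $\omega$ without assumptions, we may \emph{dither} the logits. Dithering with width $\sigma>0$ replaces $g_y(x)$ by $g_y(x)e^{\sigma u_y}$, where $u$ is uniform on $[0,1]^K$ and drawn independently for each prediction. If $(x,u)$ is regarded as the instance, the dithered models again have the form~\eqref{eq:model}. The proof of the next result is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:bayes}
Consider the Bayes case with $0<\epsilon\le1/K$ and $\nu\le\epsilon/4$, and set $n=\lceil\eta^{-1}\log(4K/\epsilon)\rceil$. In each situation below, $\bar\pi$ is $\epsilon$-optimal and one of the visited models is $\epsilon$-minimax.
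\begin{enumerate}
\item The risk $R$ is differentiable at every positive prior, and $\eta$ is sufficiently small.
\item For some $L\ge1$, we have $\omega(\eta')\le L\eta'$ for all $\eta'>0$, and $\eta=\epsilon/(4L)$. Here $T=O(K^2\log(L/\epsilon))$.
\item The distributions are arbitrary, the models are dithered with width $\epsilon/4$, and $\eta=\epsilon^2/16$. Here $T=O(K^2\log(1/\epsilon))$.
\end{enumerate}
The implied constants are absolute.
\end{corollary}

\medskip
\noindent\textbf{Comparison with Linear Ascent:} Part~3 provides what~\cite[Theorem~6]{choi} aimed at, namely an accuracy guarantee whose parameters do not depend on the distributions. It also dispenses with differentiability and uses a number of rounds that is logarithmic in $1/\epsilon$.

The cost is computation. A median can be found by linear programming, but $V$ has up to $n^K$ points. As in~\cite{chen}, we claim efficiency only in the number of queries. If computation matters more, one can skip the search phase and obtain each label needed in the ascent phase from a round at that grid point. The proof of~\eqref{eq:main} is unchanged, and at most $Kn$ rounds are used.

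\subsection{Optimality of the Number of Rounds}

A report can carry $\log_2K$ bits, while the median search is only guaranteed to discard a $1/K$ fraction of the candidates. One might therefore hope to save a factor of about $K$. The next theorem, proved in Appendix~\ref{app:lower}, rules this out.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le(3K)^{-20}$. Consider any possibly randomized method that outputs a prior after
\begin{align}
T\le\frac{K^2}{80}\log\frac1\epsilon
\end{align}
rounds. There are a problem in the Bayes case with $\omega(\eta)\le\eta$ for all $\eta>0$, and a reporting rule satisfying~\eqref{eq:feedback} with $\nu=0$, such that with probability at least $5/6$ the output is not $\epsilon$-optimal and no visited model is $\epsilon$-minimax. The same holds if the models are dithered with width at most $\epsilon$.
\end{theorem}

In this range of $\epsilon$, the number of rounds needed is thus
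\begin{align}
\Theta\big(K^2\log(1/\epsilon)\big),
\end{align}
both in part~2 of Corollary~\ref{cor:bayes} with $L=1$ and in part~3.

In the hard problems many classes are exactly tied for the worst error, and the reporting rule chooses among them according to the history. We do not claim the factor $K^2$ for a prescribed tie-breaking rule. For every such rule, the same problems still force a deterministic method to use $\Omega(K\log(1/\epsilon)/\log K)$ rounds to output an $\epsilon$-optimal prior; see the end of Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

Differentiability alone does not give linear ascent the guarantee stated in~\cite{choi}. Its feedback is nevertheless sufficient for geometric convergence when the models are logit-adjusted, and $K^2\log(1/\epsilon)$ is the optimal order of the number of rounds at high accuracy. We leave three questions open: whether this number of rounds can be attained in polynomial time, whether a geometric rate is possible for arbitrary model families, and whether a fixed tie-breaking rule permits a better dependence on $K$.

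\appendices

\section{Proof of Proposition~\ref{pro:counter}}\label{app:counter}

Let $\gamma=\alpha/3$ and $\delta=\alpha/(2-\alpha)$, so that $\gamma<\delta\le1/3$. On $[-1,1]$, put
\begin{align}
p_1(x)=\frac{1+\gamma x}2,\quad p_2(x)=\frac{1-\gamma x}2,\quad p_3(x)=\frac{1-\gamma}2 .
\end{align}
Class~3 has its remaining mass $\gamma$ spread uniformly on $[2,3]$. The Bayes risk is
\begin{align}
R(\pi)=1-\gamma\pi_3-\int_{-1}^1\max_y\pi_yp_y(x)\,dx .
\end{align}
At any prior, the functions $\pi_yp_y$ with $\pi_y>0$ are distinct, positive, and affine on $[-1,1]$. The maximizing index is therefore unique for almost every $x$. By dominated convergence, $R$ is differentiable on the whole simplex. Evaluating it at the uniform prior gives
\begin{align}
R^\dagger\ge1-\frac\gamma3-\frac{1+\gamma/2}3=\frac23-\frac\gamma2 .
\end{align}

Start from $\pi^0=(\frac13+\frac\delta2,\frac13-\frac\delta2,\frac13)$. We claim that
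\begin{align}
\pi_1^t-\pi_2^t=(-1)^t\delta,\qquad\pi_3^t=(1-\alpha)^t/3 .
\end{align}
Suppose that this holds for an even $t$. On $[-1,1]$ we have $\pi_1^tp_1-\pi_2^tp_2\ge(\delta-\gamma)/2>0$. We also have $\pi_1^t>1/3\ge\pi_3^t$ and $p_1\ge p_3$. Hence class~1 is predicted on all of $[-1,1]$, and the errors are $(0,1,1-\gamma)$. Class~2 is the unique worst class. The update multiplies $\pi_3^t$ by $1-\alpha$ and changes the difference to $(1-\alpha)\delta-\alpha=-\delta$. Odd $t$ is symmetric, so the claim follows by induction.

Consequently,
\begin{align}
R(\pi^t)=\min\{\pi_1^t,\pi_2^t\}+(1-\gamma)\pi_3^t\longrightarrow\frac{1-\delta}2 .
\end{align}
The limiting gap is at least $\frac16+\frac{\delta-\gamma}2>\frac16$.

\section{Proof of Proposition~\ref{pro:linear}}\label{app:linear}

Let $Z_t=(1-\alpha)^{-t}$, $a_t=Z_{t+1}-Z_t=\alpha Z_{t+1}$, and $w^t=Z_t\pi^t$. Then $w^{t+1}=w^t+a_tv^t$. Put $\Phi_t=Z_tR(\pi^t)$ and $H_t=\ip{v^t}{r^t}$. Exact minimization gives
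\begin{align}
\Phi_t=\ip{w^t}{r^t}\le\ip{w^t}{r^s}\quad\text{for all $s$ and $t$.}\label{eq:opt}
\end{align}
The vector $v^t$ maximizes $\ip{\cdot}{r^t}$ among priors with entries at most $1/M$. Hence $H_t\ge\ip{\pi^*}{r^t}\ge R^\dagger$. By~\eqref{eq:opt},
\begin{align}
\Phi_{i+1}-\Phi_i\ge a_i\ip{v^i}{r^{i+1}}\ge a_i(H_i-d).\label{eq:gain}
\end{align}
Summing over $i<t$ gives $Z_tR(\pi^t)\ge(Z_t-1)(R^\dagger-d)$, which implies~\eqref{eq:lin1}.

Now fix $t$. For $s\le t$, let $B_s=\sum_{i=s}^ta_i$ and $A_s=B_s^{-1}\sum_{i=s}^ta_iH_i$. From~\eqref{eq:gain} and~\eqref{eq:opt},
\begin{align}
B_s(A_s-d)&\le\Phi_{t+1}-\Phi_s\nonumber\\
&\le\ip{w^{t+1}-w^s}{r^s}\le B_sH_s .\label{eq:suffix}
\end{align}
Since $a_s\le a_{s+1}$, it follows that for $s<t$,
\begin{align}
A_{s+1}-A_s=\frac{a_s}{B_{s+1}}(A_s-H_s)\le d\,\frac{a_{s+1}}{B_{s+1}} .
\end{align}
We have $a_t/B_t=1$, and $a_s/B_s\le\log(B_s/B_{s+1})$ for $s<t$. Also, $B_0/B_t\le Z_{t+1}/a_t=1/\alpha$. Summation yields
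\begin{align}
H_t=A_t\le A_0+d\,\big(1+\log(1/\alpha)\big).
\end{align}
Finally, the first inequality of~\eqref{eq:suffix} with $s=0$ gives $(Z_{t+1}-1)(A_0-d)\le Z_{t+1}R^\dagger$. As $A_0\le1$, we obtain $A_0\le R^\dagger+d+1/Z_{t+1}$, and~\eqref{eq:lin2} follows.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Property~\ref{prop:median}, each round removes at least a $1/K$ fraction of $V$. After $t\ge1$ rounds,
\begin{align}
|V|\le n^K(1-1/K)^t<n^Ke^{-t/K}.
\end{align}
Thus $V$ is empty after at most $\lceil K^2\log n\rceil$ rounds, and every point of $Q$ has a label.

Suppose that $q$ received the label $y$ in round $t$. Property~\ref{prop:mono} and~\eqref{eq:feedback} give
\begin{align}
P_y(q)\ge P_y(\pi^t)\ge W(\pi^t)-\nu\ge\lambda-\nu .\label{eq:label}
\end{align}
Since $W(q)\ge P_y(q)$, this proves~\eqref{eq:grid}.

The ascent phase reads labels only at points of $Q$. It ends after at most $Kn$ steps, at a vector $\bar k$ with $\max_j\bar k_j=n$. Take any class $y$ with $\bar k_y\ge1$, and let $k$ be the vector from which coordinate $y$ was last increased. Then $q(k)$ has the label $y$. Moreover, $\bar k\ge k+\bfe_y$ coordinatewise, with equality in coordinate $y$. Hence $q(\bar k)\in C_y(q(k+\bfe_y))$, and
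\begin{align}
P_y(\bar\pi)\ge P_y(q(k+\bfe_y))&\ge P_y(q(k))-\omega(\eta)\nonumber\\
&\ge\lambda-\nu-\omega(\eta).
\end{align}
Here we used Property~\ref{prop:mono}, the definition of $\omega$, and~\eqref{eq:label}, in this order.

The classes with $\bar k_y=0$ have total prior $\zeta\le Ke^{-n\eta}$, because some entry of $q(\bar k)$ equals $e^{n\eta}$. Since $\lambda\le1$,
\begin{align}
R(\bar\pi)+\xi\ge\sum_y\bar\pi_yP_y(\bar\pi)&\ge(1-\zeta)\big(\lambda-\nu-\omega(\eta)\big)\nonumber\\
&\ge\lambda-\nu-\omega(\eta)-\zeta .
\end{align}
This is~\eqref{eq:main}. The inequalities $R(\bar\pi)\le R^\dagger\le\lambda$ follow from~\eqref{eq:weak}.

\section{Proof of Corollary~\ref{cor:bayes}}\label{app:cor}

The choice of $n$ gives $Ke^{-n\eta}\le\epsilon/4$. By Theorem~\ref{thm:main}, it suffices to check that $\omega(\eta)\le\epsilon/4$ and $\xi\le\epsilon/4$. The bounds on $T$ then follow from $T\le\lceil K^2\log n\rceil$ and $K\le1/\epsilon$. Part~2 is immediate because $\xi=0$.

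For part~1, we show that $\omega(\eta)\to0$ as $\eta\to0$. Suppose that $p_y(x)>0$ and that the prediction at $x$ changes from $j\ne y$ to $y$ when $w$ is replaced by $w^{y,\eta}$. Then
\begin{align}
\log\frac{w_y}{w_j}\le\log\frac{p_j(x)}{p_y(x)}\le\log\frac{w_y}{w_j}+\eta .
\end{align}
A finite atomless measure on $\mathbb R$ has a uniformly continuous distribution function. It is therefore enough to show that, under class $y$, each variable $\log(p_j/p_y)$ with $j\ne y$ has no atom in $\mathbb R$.

Suppose instead that $p_j=cp_y>0$ on a set of positive measure, for a constant $c$. Choose a positive prior with $\pi_y=c\pi_j$ and all other entries sufficiently small. Then $y$ and $j$ both maximize $\pi_ip_i$ on a subset of positive measure. Assigning this subset to $y$ or to $j$ gives two Bayes classifiers. Their error vectors are supergradients of $R$ at $\pi$, and their difference has both a positive and a negative entry. They therefore differ along the simplex, which contradicts differentiability.

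For part~3, let $\sigma=\epsilon/4$ and condition on $x$ and on all $u_j$ with $j\ne y$. Replacing $w$ by $w^{y,\eta}$ can turn the prediction into $y$ only if $\sigma u_y$ lies in a fixed interval of length $\eta$. Hence $\omega(\eta)\le\eta/\sigma=\epsilon/4$. The dithered prediction $h$ also satisfies $\pi_hp_h(x)\ge e^{-\sigma}\max_j\pi_jp_j(x)$. After integration, its accuracy under $\pi$ is at least $e^{-\sigma}(1-R(\pi))$. Thus $\xi\le\sigma$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct problems in which a good prior must balance $K$ hidden weights. We then give a reporting rule under which even half of these balances are unlikely to be found. Set
\begin{align}
s=\sqrt{30K\epsilon},\quad\beta=\frac s{10},\quad\rho=18Ks,\quad N=\Big\lceil\frac1{3\rho}\Big\rceil .
\end{align}
The assumption on $\epsilon$ gives $\epsilon\le s\le0.1$ and $\rho\le1$. Also, $N\ge1/(300K^{3/2}\sqrt\epsilon)$.

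\medskip
\noindent\textbf{Hard Problems:} A problem is indexed by $k\in\{0,\dots,N-1\}^K$ with $k_1=0$. Let
\begin{align}
m_y=e^{-3\rho k_y}\in[1/e,1],\qquad
m'_y=\begin{cases}8,&y=1,\\1-m_y,&y\ne1.\end{cases}
\end{align}
An instance is a pair $(v,z)$ with $v\in\{\mathsf a,\mathsf b\}\cup[K]$ and $z\in[0,1]^K$. Under class $y$ the two parts are independent. The part $v$ equals $\mathsf a$ with probability $\beta m_y$, equals $\mathsf b$ with probability $\beta m'_y$, and equals $y$ otherwise. The part $z$ has density
\begin{align}
\varphi(z_y):=\frac{s\,e^{sz_y}}{e^s-1}\le e^s .
\end{align}

At a positive prior, errors occur only when $v\in\{\mathsf a,\mathsf b\}$, an event of probability at most $9\beta$ under every class. Given $v$ and the coordinates $z_j$ with $j\ne y$, multiplying the weight of $y$ by $e^\eta$ changes the prediction only if $sz_y$ lies in a fixed interval of length $\eta$. Therefore $\omega(\eta)\le9\beta e^s\eta/s\le\eta$.

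\medskip
\noindent\textbf{Worst Classes:} Let $\mu(\pi)=\max_j\pi_jm_j$. Call class $y$ \emph{active} at $\pi$ if $\pi_ym_y\ge e^{-\rho}\mu(\pi)$. The variable $z$ and any dithering of width at most $\epsilon$ change a ratio of scores by a factor of at most $e^{2s}\le e^\rho$. Hence an inactive class is never predicted when $v=\mathsf a$. Note also that $P_y(\pi)\le\beta$ for every $y\ne1$.

Call $\pi$ \emph{skewed} if $\pi_1<e^{-2}\max_j\pi_j$. This condition does not depend on $k$.
\begin{itemize}
\item If $\pi$ is skewed, then $\pi_1m_1<e^{-1}\mu(\pi)$, so class~1 is inactive. Thus $P_1(\pi)\ge\beta$, and class~1 is a worst class.
\item If $\pi$ is not skewed, then $8\pi_1>\max_j\pi_j\ge e^{2s}\pi_ym'_y$ for all $y\ne1$. Class~1 is then always predicted when $v=\mathsf b$. All errors are at most $\beta$, and every inactive class has error exactly $\beta$. Thus every inactive class is a worst class.
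\end{itemize}
In both cases, $W(\pi)\ge\beta$ if some class is inactive.

If two classes $i$ and $j$ are active at $\pi$, then
\begin{align}
\big|\log(\pi_i/\pi_j)-3\rho(k_i-k_j)\big|\le\rho .\label{eq:pin}
\end{align}
For a given $\pi$, at most one integer value of $k_i-k_j$ satisfies this inequality.

\medskip
\noindent\textbf{Success Requires All Classes to Be Active:} With $z$ uniform on $[0,1]^K$, the Bayes risk satisfies
\begin{align}
\frac{R(\pi)}\beta=1+8\pi_1&-\E\max_y\pi_ym_y\varphi(z_y)\nonumber\\
&-\E\max_y\pi_ym'_y\varphi(z_y).
\end{align}
The first expectation lies between $\mu(\pi)$ and $e^s\mu(\pi)$. The second is at least $8\pi_1$, with equality if $\pi$ is not skewed.

Let $\mu^\circ=(\sum_y1/m_y)^{-1}$ and $\pi^\circ_y=\mu^\circ/m_y$. Then $\pi_y^\circ\ge\mu^\circ>1/(3K)$, and $\pi^\circ$ is not skewed. For every prior $\pi$,
\begin{align}
\sum_y\pi_y^\circ\big(\mu(\pi)-\pi_ym_y\big)=\mu(\pi)-\mu^\circ,\label{eq:balance}
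\end{align}
and each summand is nonnegative. In particular, $\mu(\pi)\ge\mu^\circ$. It follows that $R(\pi)\le\beta(1-\mu(\pi))$ and
\begin{align}
\beta(1-e^s\mu^\circ)\le R^\dagger\le\beta(1-\mu^\circ).
\end{align}

Note that $\epsilon/\beta=s/(3K)\le s\mu^\circ$. If $\pi$ is $\epsilon$-optimal, then
\begin{align}
\mu(\pi)\le(e^s+s)\mu^\circ\le(1+3s)\mu^\circ .
\end{align}
By~\eqref{eq:balance}, every class then satisfies
\begin{align}
\pi_ym_y\ge(1-9Ks)\mu(\pi)=(1-\rho/2)\mu(\pi)\ge e^{-\rho}\mu(\pi),
\end{align}
so all classes are active. If the model at $\pi$ is $\epsilon$-minimax, then $W(\pi)\le\beta(1-\mu^\circ)+\epsilon<\beta$, and again all classes are active.

\medskip
\noindent\textbf{Reporting Rule:} Write $\pi^{T+1}$ for the output of the method, and let $J=\lfloor K/2\rfloor$. The rule maintains a set $F$, initially $[K]$. At each $t=1,\dots,T+1$ it proceeds as follows.
\begin{enumerate}
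\item While $F$ contains two classes $i<j$ that are active at $\pi^t$, take the lexicographically first such pair, delete $j$ from $F$, and record the triple $(t,i,j)$. \emph{Halt} as soon as $J$ triples have been recorded in total.
\item If the rule has not halted and $t\le T$, report class~1 when $\pi^t$ is skewed. Otherwise report a uniformly random inactive member of $F$.
\end{enumerate}
After halting, the rule reports any worst class.

In step~2, the set $F$ has at least $K-J+1$ members, of which at most one is active. It therefore has at least $|F|-1\ge K/2$ inactive members, and every report is a worst class. If all classes are active at some $\pi^t$, then the rule has halted by the end of step~1 at that $t$, because $J\le K-1$. It remains to bound the probability of halting.

\medskip
\noindent\textbf{Probability of Halting:} Fix the internal randomness of the method and draw $k$ uniformly. Fix a possible list $\mathcal L$ of $J$ triples, and let $t_*$ be the time in its last triple. The list determines the set $F_t$ used in step~2 for each $t<t_*$. Fix also the reports $y_1,\dots,y_{t_*-1}$. They determine $\pi^1,\dots,\pi^{t_*}$.

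By~\eqref{eq:pin}, each triple $(t,i,j)$ then determines $k_i-k_j$. Class $i$ is still in $F$ when $j$ is deleted. Reading the list backwards therefore expresses the $J$ deleted coordinates of $k$ in terms of the undeleted ones. Class~1 is never deleted, so at most an $N^{-J}$ fraction of the vectors $k$ is compatible with this list and these reports.

Let $\psi_t$ be the point mass at class~1 if $\pi^t$ is skewed, and the uniform distribution on $F_t$ otherwise. Since
\begin{align}
\frac1{|F_t|-1}\le\Big(1+\frac2K\Big)\frac1{|F_t|},
\end{align}
the conditional probability of the report $y_t$, given a compatible $k$ and the earlier reports, is at most $(1+2/K)\psi_t(y_t)$. Consequently,
\begin{align}
\Pr[\mathcal L,y_1,\dots,y_{t_*-1}]\le N^{-J}e^{2T/K}\prod_{t<t_*}\psi_t(y_t).
\end{align}
Each $\psi_t$ depends only on $\mathcal L$ and the earlier reports, so the product sums to one over all report sequences. There are at most $((T+1)K^2)^J$ lists. Hence
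\begin{align}
\Pr[\text{halt}]\le\Big(\frac{(T+1)K^2}N\Big)^Je^{2T/K}.\label{eq:halt}
\end{align}

The bound on $T$ and the inequality $\epsilon^{-1/20}\ge1+\frac1{20}\log\frac1\epsilon$ give $T+1\le\frac12K^2\epsilon^{-1/20}$. Using $\epsilon^{6/20}\le(3K)^{-6}$, we obtain
\begin{align}
\frac{(T+1)K^2}N\le150K^{11/2}\epsilon^{9/20}\le\epsilon^{3/20}.
\end{align}
Since $J\ge K/3$ and $e^{2T/K}\le\epsilon^{-K/40}$, the right side of~\eqref{eq:halt} is at most
\begin{align}
\epsilon^{K/40}\le(3K)^{-K/2}\le\frac16 .
\end{align}
This bound survives averaging over the randomness of the method. For some fixed $k$, the halting probability is therefore at most $1/6$, which proves Theorem~\ref{thm:lower}.

\medskip
\noindent\textbf{Prescribed Tie-Breaking:} By~\eqref{eq:pin}, a prior is $\epsilon$-optimal for at most one of the $N^{K-1}$ problems. A deterministic method with $T$ rounds has at most $K^T$ possible outputs. If it succeeds on every problem under some reporting rule, then $K^T\ge N^{K-1}$. Since $N\ge\epsilon^{-1/5}$, it needs at least $(K-1)\log(1/\epsilon)/(5\log K)$ rounds.

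\end{document}
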